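\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the optimal conditioning of polynomial histopolation\\ in the monomial basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Histopolation recovers a polynomial of degree $d-1$ from its integrals over $d$ segments. In the monomial basis, the Euclidean conditioning of this problem is known to be at least $c\,2^{d-2}/\sqrt d$ when the segments lie in $[-1,1]$ and one of them has length at least $c$. We determine how small the conditioning can actually be. For segments in $[-1,1]$, all of length at least $\ell\in[0,1]$ and one of length at least $c\in[\ell,2]$, the optimal value is
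$$\bigl(d^{-1/4}+c\,d^{1/4}+\ell d\,(1+\ell d)^{-1/4}\bigr)(1+\sqrt2)^d$$
up to absolute constants. We also find the optimal order for segments in $[-1,1]$ of one common length $h\le1$. For $h=\lambda/d$ the exponential base exceeds $1+\sqrt2$ exactly when $\lambda>2\sqrt2\,\pi$. For fixed $h\in(0,2)$ the growth is factorial, and we give its exact asymptotic constant. On the whole real line, with a fixed lower bound $\ell\in(0,1]$ on all lengths, the optimal order is $d^{3/4}(d^{3/2}\log d)^{-1/\sqrt8}(1+\sqrt2)^d$.
\end{abstract}

\section{Introduction}

Let $s_i=[\alpha_i,\beta_i]$, $i=1,\ldots,d$, be real segments of positive length $|s_i|$, with $d\ge2$. Given a locally integrable function $f$, histopolation looks for a polynomial $p\in\mathscr P_{d-1}$ having the same integral as $f$ on every $s_i$. In the monomial basis this is a linear system with the Vandermonde matrix
\begin{equation}\label{eq:V}
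[V_d]_{i,j}:=\int_{s_i}x^{j-1}\de x,\qquad i,j=1,\ldots,d,
\end{equation}
and the segments are called \emph{unisolvent} when $V_d$ is invertible.

Distinct segments need not be unisolvent. Chains of intervals, suitable segments of constant arc-length, and segments with a common endpoint are \cite{BE}. So are distinct translates of one segment, which form the class (C4) of \cite{BS}. When all endpoints belong to a grid of $d+1$ points, unisolvence means that the segments are the edges of a tree on the grid \cite{GNS2}.

The conditioning $\kappa_2(V_d)=\|V_d\|_2\|V_d^{-1}\|_2$ was studied by Bruni Bruno and Serra-Capizzano. For unisolvent segments in $[-1,1]$ with $\max_i|s_i|\ge c$, their bound is \cite[Theorem 2.5]{BS}
\begin{equation}\label{eq:old}
\kappa_2(V_d)\ge\frac{c}{\sqrt d}\,2^{d-2},
\end{equation}
and they discuss its extension to other intervals \cite[Theorem 2.11]{BS}. Later work \cite{GNS1,GNS2,GNS3} concerns Jacobi weights and bases, and we are not aware of an improvement of \eqref{eq:old}.

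More is known in nodal interpolation \cite{GI,Beck,Li}. The closest result is due to Beckermann \cite{Beck}. Up to powers of $d$, the least conditioning of a real Vandermonde matrix is $(1+\sqrt2)^d$, and it drops to $(1.79\ldots)^d$ if the rows may be rescaled. Both bases reappear below, and the idea of measuring a Chebyshev polynomial by all its coefficients comes from this literature. The nodal theory does not describe the effect of the \emph{lengths} of the segments, which is our subject.

\medskip
\noindent\textbf{Outline of the paper and main results.}
Put $\gamma:=1+\sqrt2$. Let $K_d(\ell,c)$ be the infimum of $\kappa_2(V_d)$ over the unisolvent collections in $[-1,1]$ with $\min_i|s_i|\ge\ell$ and $\max_i|s_i|\ge c$. Section \ref{sec:lower} gives lower bounds and Section \ref{sec:upper} gives matching constructions. Together they yield Theorem \ref{thm:main}: for $0\le\ell\le1$ and $\ell\le c\le2$, up to absolute constants,
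\begin{equation}\label{eq:Psi}
K_d(\ell,c)\asymp\Psi_d(\ell,c)\,\gamma^d,\qquad
\Psi_d(\ell,c):=d^{-1/4}+c\,d^{1/4}+\frac{\ell d}{(1+\ell d)^{1/4}}.
\end{equation}
In particular, under the hypotheses of \eqref{eq:old} one has $\kappa_2(V_d)\ge\frac17c\,d^{1/4}\gamma^d$. For fixed $c$, neither the base nor the power of $d$ can be increased. If all lengths exceed a fixed $\ell\in(0,1]$, as is assumed in the introduction of \cite{BS}, the optimal order is $d^{3/4}\gamma^d$.

Section \ref{sec:equal} treats the class (C4) in $[-1,1]$, with common length $h$. Theorem \ref{thm:equal} gives the optimal order uniformly for $0<h\le1$, and Corollary \ref{cor:threshold} locates a transition at $hd=2\sqrt2\,\pi$. For fixed $h\in(0,2)$, Theorem \ref{thm:factorial} shows that the conditioning is not exponential but factorial, and identifies the constant.

Section \ref{sec:line} allows arbitrary real segments. Theorem \ref{thm:line} gives the optimal order under a fixed lower bound $\ell\in(0,1]$ on the lengths. Proposition \ref{prop:free} shows that, without any bound on the lengths, the optimal base is smaller than $2$.

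\section{Ill-conditioning: lower bounds on the reference interval}\label{sec:lower}

We identify a polynomial $p$ with its vector of monomial coefficients, whose Euclidean norm we denote by $\|p\|$. Writing $\iota$ for the imaginary unit, we have $\|p\|^2=\frac1{2\pi}\int_0^{2\pi}|p(e^{\iota\theta})|^2\de\theta$. Since $V_dp=(\int_{s_i}p)_i$, every nonzero $p\in\mathscr P_{d-1}$ gives
\begin{equation}\label{eq:test}
\|V_d\|_2\ge\frac{\|V_dp\|_2}{\|p\|},\qquad \|V_d^{-1}\|_2\ge\frac{\|p\|}{\|V_dp\|_2}.
\end{equation}
The choice $p=1$ shows that $\|V_d\|_2^2\ge\sum_i|s_i|^2$. The columns of $V_d^{-1}$ are the Lagrange polynomials $L_j$, defined by $\int_{s_i}L_j=\delta_{i,j}$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. The constant $C$ is absolute unless stated otherwise. We denote by $\mu$ the arcsine probability measure on $[-1,1]$, and set $\varphi(y):=y+\sqrt{1+y^2}$, so that $\varphi(1)=\gamma$. The Chebyshev polynomials satisfy
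\begin{equation}\label{eq:Tn}
|T_n(\iota y)|=\tfrac12\bigl(\varphi(y)^n+(-\varphi(y))^{-n}\bigr)\qquad(y>0).
\end{equation}

\subsection{A motivating estimate}

The coefficients of a polynomial with real zeros are controlled from below by its value at $\iota$.

\begin{lemma}\label{lem:real}
If $p$ has degree $n$ and only real zeros, then
$$\|p\|\ge\Bigl(\frac2{\pi(n+1)}\Bigr)^{1/4}|p(\iota)|.$$
If moreover $n\ge1$ and the zeros lie in $[-2,2]$, then $\|p'\|\gtrsim n^{3/4}|p(\iota)|$.
\end{lemma}

\begin{proof}
For real $t$ we have
$$|e^{\iota\theta}-t|^2|e^{\iota\theta}+t|^2=(1+t^2)^2-4t^2\cos^2\theta\ge(1+t^2)^2\sin^2\theta.$$
Multiplying over the zeros $t_j$ of $p$ gives $|p(e^{\iota\theta})p(-e^{\iota\theta})|\ge|p(\iota)|^2|\sin\theta|^n$. We integrate, and use the Cauchy--Schwarz inequality and Wallis' bound $\frac1{2\pi}\int_0^{2\pi}|\sin\theta|^n\de\theta\ge(2/(\pi(n+1)))^{1/2}$. This proves the first claim.

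For the second, the imaginary part of $p'(\iota)/p(\iota)$ has modulus $\sum_j(1+t_j^2)^{-1}\ge n/5$. It remains to apply the first claim to $p'$, whose zeros are real.
\end{proof}

\begin{proposition}\label{prop:explicit}
Every unisolvent collection in $[-1,1]$ satisfies
$$\kappa_2(V_d)\ge\frac17\max\Bigl\{d^{-1/4},\ d^{1/4}\Bigl(\sum_{i=1}^d|s_i|^2\Bigr)^{1/2}\Bigr\}\,\gamma^d.$$
\end{proposition}

\begin{proof}
We have $\|V_dT_{d-1}\|_2^2\le\sum_i|s_i|^2\le\|V_d\|_2^2$, so $\kappa_2(V_d)\ge\|T_{d-1}\|$. By Lemma \ref{lem:real} and \eqref{eq:Tn},
$$\|T_{d-1}\|\ge\Bigl(\frac2{\pi d}\Bigr)^{1/4}\frac{1-\gamma^{-2}}{2\gamma}\,\gamma^d\ge\frac17d^{-1/4}\gamma^d.$$
Next, $|\int_{s_i}T_d'|\le2$ whatever the length of $s_i$, so $\|V_dT_d'\|_2\le2\sqrt d$. Also $|T_d'(\iota)|=d(\gamma^d-(-\gamma)^{-d})/\sqrt8$. Hence
$$\|V_d^{-1}\|_2\ge\Bigl(\frac2{\pi}\Bigr)^{1/4}\frac{1-\gamma^{-4}}{2\sqrt8}\,d^{1/4}\gamma^d\ge\frac17d^{1/4}\gamma^d,$$
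and we multiply by $\|V_d\|_2\ge(\sum_i|s_i|^2)^{1/2}$.
\end{proof}

This already improves \eqref{eq:old} for every $d\ge2$. When all lengths are at least $\ell$, it gives $\ell d^{3/4}\gamma^d$, which is too small if $\ell$ tends to zero at a moderate speed. The missing factor comes from a dichotomy. If many segments come close to $\pm1$, then $\|V_d\|_2$ is large. If few do, there is a better test polynomial than $T_d$.

\subsection{A test polynomial adapted to the segments}

Let $n\ge1$ and let $E\subset[-2,2]$ be a finite set with at least $n+1$ points. Take the monic polynomial of degree $n$ of least maximum modulus on $E$, and let $q$ be its positive multiple with $\max_E|q|=1$. By the alternation theorem there are points $x_0>\dots>x_n$ in $E$ with $q(x_j)=(-1)^j$. Thus the zeros of $q$ are real and interlace these points. By uniqueness, $q$ is even or odd if $E=-E$.

Put $\omega(x):=\prod_j(x-x_j)$ and $w_j:=1/|\omega'(x_j)|$. Lagrange's formula gives
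\begin{equation}\label{eq:lagr}
q(x)=\omega(x)\sum_{j=0}^n\frac{w_j}{x-x_j},\qquad\frac1{\omega(x)}=\sum_{j=0}^n\frac{(-1)^jw_j}{x-x_j},
\end{equation}
so the leading coefficient of $q$ is $W:=\sum_jw_j$. We define
$$f:=\log(W|\omega|),\qquad a:=\int f^+\de\mu\ge0.$$
The next lemma says that a large $a$ makes $q$ large, while a small $a$ forces the $x_j$ to follow the arcsine law. Its second part is in the spirit of the discrepancy theorems of Blatt \cite{Blatt} and Totik \cite{Totik}.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(i)] For $y\ge1/2$,
$$|q(\iota y)|\gtrsim e^{a/3}\varphi(y)^n\exp\Bigl(-\sum_{x\in E,\ |x|>1}\sqrt{2(|x|-1)}\Bigr).$$
\item[(ii)] If $E\subset[-1,1]$, then $W\ge2^{n-1}$, $a\le3+\log(2^{-n-1}W)$, and
$$\Bigl|\#\{j:x_j\ge\cos\theta\}-\frac{(n+1)\theta}\pi\Bigr|\lesssim\sqrt{n(1+a)}\qquad(0\le\theta\le\pi).$$
In particular, there is an absolute constant $C_0\ge1$ such that at least $n\sqrt\varepsilon/4$ of the $x_j$ lie in $[1-\varepsilon,1]$ whenever $C_0(1+a)/n\le\varepsilon\le1$.
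\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the negative part of $f$. Boole's lemma \cite{Loomis} states that, for positive $m_j$, the set of real $x$ with $|\sum_jm_j/(x-x_j)|>\lambda$ has length $2\sum_jm_j/\lambda$. Apply it separately to the even and the odd terms of the second sum in \eqref{eq:lagr}. This shows that $\{f<-u\}$ has length at most $4e^{-u}$. A set of length $\tau$ has arcsine measure at most $\sqrt{\tau/2}$. Therefore
\begin{equation}\label{eq:fminus}
\int f^-\de\mu\le\int_0^\infty\sqrt2\,e^{-u/2}\de u<3.
\end{equation}

(i) The harmonic measure of $[-1,1]$ at $\iota y$ has density $\Pi(x)=y\sqrt{1+y^2}/(x^2+y^2)$ with respect to $\mu$. For $y\ge1/2$ we have $1/3\le\Pi\le3$, so $\int f\,\Pi\de\mu\ge a/3-9$. For real $\xi$, the Poisson--Jensen formula for the complement of $[-1,1]$ (see \cite{Ransford}) reads
$$\int\log|x-\xi|\,\Pi(x)\de\mu(x)=\log\frac{|\iota y-\xi|}{\varphi(y)}+\frac12\log\frac{1+\tau^2\varphi(y)^2}{\tau^2+\varphi(y)^2},$$
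where $\tau=1$ if $|\xi|\le1$, and $\tau=|\xi|+\sqrt{\xi^2-1}$ otherwise. The last term vanishes for $|\xi|\le1$, and is at most $\log\tau\le\sqrt{2(|\xi|-1)}$ otherwise. Summing over $\xi=x_j$ yields
$$\log(W|\omega(\iota y)|)\ge\frac a3-9+(n+1)\log\varphi(y)-\sum_{|x_j|>1}\sqrt{2(|x_j|-1)}.$$
Taking the imaginary part of the first sum in \eqref{eq:lagr} gives $|q(\iota y)|\ge W|\omega(\iota y)|\,y/(y^2+4)$. Since $y\varphi(y)/(y^2+4)\ge2/17$, the claim follows.

(ii) Comparison with $2^{1-n}T_n$ gives $1/W\le2^{1-n}$. For $x,\xi\in[-1,1]$ one has $\log|x-\xi|=-\log2-2\sum_{k\ge1}T_k(x)T_k(\xi)/k$, whence
$$\int f\de\mu=\log(2^{-n-1}W),\qquad\int f\,T_k\de\mu=-\frac1k\sum_jT_k(x_j)\quad(k\ge1).$$
By \eqref{eq:fminus}, these give the bound on $a$ and $|\sum_jT_k(x_j)|\le k(a+3)$.

The Erd\H os--Tur\'an inequality \cite[Chapter 1]{Mont} states that, for $N$ points $\theta_j$ on the circle and any integer $m\ge1$, the number of points in an arc differs from its uniform share by $O(N/m+\sum_{k\le m}k^{-1}|\sum_je^{\iota k\theta_j}|)$. For the points $\pm\arccos x_j$ this is $O(n/m+m(1+a))$. We take $m=\lceil\sqrt{n/(1+a)}\rceil$ if $1+a\le n$; otherwise the claim is trivial. The last assertion is the case $\theta=\sqrt\varepsilon$.
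\end{proof}

\subsection{The lower bound in terms of the lengths}

We now quantify the other half of the dichotomy.

\begin{lemma}\label{lem:norm}
Let the segments lie in $[-1,1]$ and have length at least $\ell$. Let $a\ge0$ and $n\in\{d-1,d\}$. Suppose that at least $n\sqrt\varepsilon/8$ segments meet $\{|x|\ge1-\varepsilon\}$ whenever $C_0(1+a)/n\le\varepsilon\le1/4$. Then
$$\|V_d\|_2\gtrsim\ell\sqrt d\,(\ell+1/d)^{-1/4}(1+a)^{-1/4}.$$
\end{lemma}

\begin{proof}
Set $\varepsilon=\ell+C_0(1+a)/n$. It suffices to show that $\|V_d\|_2^2\gtrsim\ell^2d/\sqrt\varepsilon$. If $\varepsilon>1/4$, this follows from $\|V_d\|_2^2\ge d\ell^2$.

Otherwise take $m=\lceil1/(2\varepsilon)\rceil$ and $p=\sum_{k<m}x^{2k}$. Its degree is smaller than $1/\varepsilon\le d$, and $\|p\|^2=m$. Moreover $p\ge0$, and $p\ge m(1-2\varepsilon)^{1/\varepsilon}\ge m/16$ on $\{|x|\ge1-2\varepsilon\}$. Each of the segments in the hypothesis has a piece of length $\ell$ in this set. By \eqref{eq:test},
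$$\|V_d\|_2^2\ge\frac1m\cdot\frac{n\sqrt\varepsilon}8\Bigl(\frac{\ell m}{16}\Bigr)^2\gtrsim\frac{\ell^2d}{\sqrt\varepsilon}.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:lower}
Every unisolvent collection in $[-1,1]$ with $\min_i|s_i|\ge\ell\ge0$ and $\max_i|s_i|\ge c\ge0$ satisfies $\kappa_2(V_d)\gtrsim\Psi_d(\ell,c)\gamma^d$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:explicit} accounts for the first two terms of $\Psi_d$. Let $E$ be the set of all endpoints. It has at least $d+1$ points, since otherwise the derivative of $\prod_{\xi\in E}(x-\xi)$ would lie in the kernel of $V_d$. Construct $q$ and $a$ from $E$ with $n=d$.

Then $|\int_{s_i}q'|\le2$ for every $i$, while Lemmas \ref{lem:real} and \ref{lem:key}(i) give $\|q'\|\gtrsim d^{3/4}e^{a/3}\gamma^d$. Hence
$$\|V_d^{-1}\|_2\gtrsim e^{a/3}d^{1/4}\gamma^d.$$
A segment has two endpoints, so Lemma \ref{lem:key}(ii) provides the hypothesis of Lemma \ref{lem:norm}. Multiplying the two estimates and using $e^{a/3}\ge(1+a)^{1/4}$, we get $\kappa_2(V_d)\gtrsim\ell d(1+\ell d)^{-1/4}\gamma^d$.
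\end{proof}

\section{Optimality: trees on the Chebyshev points}\label{sec:upper}

For $n\ge1$ let $z_j:=-\cos(j\pi/n)$, $j=0,\ldots,n$. Discrete orthogonality expresses the nodal cardinal polynomials of these points as
\begin{equation}\label{eq:cardinal}
\chi_j=\frac{2\epsilon_j}n\sum_{k=0}^n(-1)^k\epsilon_k\cos\frac{kj\pi}n\;T_k,
\end{equation}
where $\epsilon_0=\epsilon_n=1/2$ and $\epsilon_k=1$ otherwise. We have $1-|z_j|\ge\frac12\sin^2(j\pi/n)$, and comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{j=0}^n\frac1{\varepsilon+\sin^2(j\pi/n)}\lesssim\frac1\varepsilon+\frac n{\sqrt\varepsilon}\qquad(\varepsilon>0).
\end{equation}
All our constructions bound the Frobenius conditioning $\kappa_F(V_d)\ge\kappa_2(V_d)$.

\subsection{Bounds for the matrix and its inverse}

We begin with a converse to Lemma \ref{lem:real}. The shift $t$ will be needed in Section \ref{sec:equal}.

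\begin{lemma}\label{lem:cheb}
Let $n\ge1$, $1/2\le r\le2$ and $G(y):=\iota^{-n}T_n(\iota y/r)$. For $t\ge0$,
$$\|G(\cdot+t)\|\lesssim\Bigl(\frac{1+t}n\Bigr)^{1/4}G(1+t).$$
In particular, $\|T_n(\cdot/r)\|\lesssim n^{-1/4}\varphi(1/r)^n$.
\end{lemma}

\begin{proof}
Up to a positive constant, $G(y+t)$ is the product of the factors $(y+t)^2+b^2$, where $b$ runs over the positive zeros of $T_n(\cdot/r)$, and of $y+t$ if $n$ is odd. Every factor has nonnegative coefficients, so its modulus on the unit circle is at most its value at $1$.

At least $n/3-1$ of the zeros $b$ lie in $[1/4,2]$. For these, put $A_0=t^2+b^2$, $A_1=2t$ and $S=A_0+A_1+1$. Then
$$|A_0+A_1e^{\iota\theta}+e^{2\iota\theta}|^2=S^2-2A_1(A_0+1)(1-\cos\theta)-4A_0\sin^2\theta\le S^2-(2t^3+\tfrac14)\sin^2\theta.$$
As $S\le5(1+t)^2$, this is at most $S^2\exp(-\delta\sin^2\theta/(1+t))$ for an absolute $\delta>0$. Multiplying the factors and integrating in $\theta$ gives the claim.
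\end{proof}

We regard segments as edges of a graph on their endpoints, as in \cite{GNS2}. Call a tree on $d+1$ real points \emph{simple} if, whenever an edge is removed, one of the two components is a union of at most three blocks of consecutive points.

\begin{lemma}\label{lem:tree}
Let $n=d$ and $1\le\rho\le2$. The edges of a simple tree on $\rho z_0,\ldots,\rho z_d$ are unisolvent, and each Lagrange polynomial satisfies
$$\|L_i\|\lesssim d^{-1/4}\varphi(1/\rho)^d.$$
Moreover, the integral of $L_i$ between any two vertices is $0$ or $\pm1$.
\end{lemma}

\begin{proof}
Remove the edge $s_i$, and let $J$ index the component made of at most three blocks. The polynomial $P=\sum_{j\in J}\chi_j(\cdot/\rho)$ equals $1$ on this component and $0$ on the other. So $L_i=\pm P'$ is the Lagrange polynomial of $s_i$. This proves unisolvence and the last claim.

For $1\le k\le d$, the sum of $\epsilon_j\cos(kj\pi/d)$ over a block has modulus at most $1+1/\sin(k\pi/2d)\le2d/k$. By \eqref{eq:cardinal}, the coefficient of $T_k(\cdot/\rho)$ in $P$ has modulus at most $12/k$. Differentiation multiplies the norm of a polynomial of degree $k$ by at most $k$. Thus
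$$\|L_i\|\le12\sum_{k=1}^d\|T_k(\cdot/\rho)\|\lesssim\sum_{k=1}^dk^{-1/4}\varphi(1/\rho)^k,$$
and the claim follows since $\varphi(1/\rho)>3/2$.
\end{proof}

\begin{lemma}\label{lem:row}
If $\xi\in s\subset[-1,1]$, the row of $V_d$ associated with $s$ has squared norm
$$\lesssim\frac{|s|^2}{1/d+|s|+1-|\xi|}.$$
\end{lemma}

\begin{proof}
Let $\delta=1-\max_s|x|$. The $k$-th entry has modulus at most $|s|(1-\delta)^{k-1}$, and also at most $2/k$. So the squared norm is bounded by each of $d|s|^2$, $|s|^2/\delta$ and $\sum_k\min\{|s|,2/k\}^2\lesssim|s|$. Finally, $1-|\xi|\le\delta+|s|$.
\end{proof}

\subsection{The optimal conditioning on the reference interval}

\begin{theorem}\label{thm:main}
For all $d\ge2$, $0\le\ell\le1$ and $\ell\le c\le2$, with absolute constants,
$$K_d(\ell,c)\asymp\Bigl(d^{-1/4}+c\,d^{1/4}+\frac{\ell d}{(1+\ell d)^{1/4}}\Bigr)(1+\sqrt2)^d.$$
\end{theorem}

\begin{proof}
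The lower bound is Theorem \ref{thm:lower}. For the upper bound take $n=d$, and consider the gaps
$$\Delta_j:=z_j-z_{j-1}=2\sin\frac{(2j-1)\pi}{2d}\sin\frac\pi{2d}.$$
Adjacent gaps differ by a factor of at most $3$, and $\Delta_j\lesssim(\sin(j\pi/d)+1/d)/d$.

\emph{Step 1: the tree.} We build a simple tree on $z_0,\ldots,z_d$ with edges $s_1,\ldots,s_d$, where $z_j$ is an endpoint of $s_j$ and
\begin{equation}\label{eq:edges}
\ell\le|s_j|\lesssim\ell+\Delta_j.
\end{equation}
If $\ell>2/5$, take $s_j=[-1,z_j]$ when $z_j\ge0$ and $s_j=[z_j,1]$ otherwise. This tree is simple, and its edges have lengths in $[1,2]$.

Let now $\ell\le2/5$. Set $b_0=-1$. As long as possible, let $b_{k+1}$ be the first vertex to the right of $b_k$ at distance at least $\ell$ from it. Let $B_k$ be the set of vertices in $(b_k,b_k+\ell)$. For $k\ge1$, join both $b_k$ and the vertices of $B_k$ to $b_{k-1}$. Join the vertices of $B_0$ to $b_2$.

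The edge from $b_k$ to $b_{k-1}$ satisfies \eqref{eq:edges} by construction. If $k\ge1$ and $B_k\ne\emptyset$, the gap after $b_k$ is less than $\ell$, so the gap before it is less than $3\ell$. The edges from $B_k$ therefore have lengths in $[\ell,5\ell]$. If $B_0\ne\emptyset$, the gap before $b_1$ is less than $3\ell$. Then $b_1+\ell<-1+5\ell\le1$, so $b_2$ exists, and the gap before $b_2$ is less than $9\ell$. The edges from $B_0$ therefore have lengths in $[\ell,14\ell]$.

The vertices of the sets $B_k$ are leaves. If $[b_{k-1},b_k]$ is removed, the component of $b_k$ consists of $b_k$, of all vertices from $b_{k+1}$ onwards, and of $B_0$ when $k\le2$. So the tree is simple.

\emph{Step 2: the norms.} Put $\varepsilon=\ell+1/d$. By Lemma \ref{lem:row} with $\xi=z_j$, and by \eqref{eq:edges} and \eqref{eq:sum},
$$\|V_d\|_F^2\lesssim\sum_{j=1}^d\frac{\ell^2+\Delta_j^2}{\varepsilon+\sin^2(j\pi/d)}\lesssim\frac{\ell^2d}{\sqrt\varepsilon}+\frac1d.$$
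Lemma \ref{lem:tree} gives $\|L_j\|\lesssim d^{-1/4}\gamma^d$ for all $j$.

\emph{Step 3: the long segment.} If $c>0$, let $z$ be the smallest vertex with $z\ge c/2$, and let $s^*=[-z,z]$. Then $c\le|s^*|\le c+2\pi/d$. The numbers $m_j=\int_{s^*}L_j$ belong to $\{0,\pm1\}$, and they do not all vanish because the $L_j$ span $\mathscr P_{d-1}$. Choose $k$ with $m_k\ne0$ and replace $s_k$ by $s^*$.

The new Lagrange polynomials are $m_kL_k$ and $L_j-m_jm_kL_k$ for $j\ne k$, so their largest norm at most doubles. By Lemma \ref{lem:row} with $\xi=0$, the new row has norm $\lesssim c+1/d$. The final collection meets both length constraints, and
$$\|V_d\|_F\lesssim d^{-1/2}+c+\ell\sqrt d\,\varepsilon^{-1/4},\qquad\|V_d^{-1}\|_F\lesssim d^{1/4}\gamma^d.$$
The product of these bounds is $\Psi_d(\ell,c)\gamma^d$.
\end{proof}

\begin{remark}
When only the shortest length is constrained, there are three regimes. The ratio $K_d(\ell,\ell)/\gamma^d$ has order $d^{-1/4}$ for $\ell\le d^{-5/4}$, order $\ell d$ for $d^{-5/4}\le\ell\le1/d$, and order $(\ell d)^{3/4}$ for $1/d\le\ell\le1$.
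\end{remark}

\section{Segments with uniform length: from exponential to factorial growth}\label{sec:equal}

Let $0<h<2$, and put
$$n:=d-1,\qquad r:=1-h/2,\qquad\nu:=2\pi/h.$$
We consider the segments $s_i=[\xi_i-h/2,\xi_i+h/2]\subset[-1,1]$, with distinct midpoints $\xi_i\in[-r,r]$. They are always unisolvent \cite[Proposition 2.9]{BS}. Let $K_d^=(h)$ be the infimum of $\kappa_2(V_d)$ over the midpoints. Normalizing the rows by the length does not change this quantity.

Let $(Mp)(\xi)$ be the mean of $p$ over $[\xi-h/2,\xi+h/2]$, so that $V_dp=h\,(Mp(\xi_i))_i$. With $D=\mathrm d/\mathrm dx$, one has $M=\sinh(hD/2)/(hD/2)$ on polynomials. The classical expansion of $z/\sinh z$ gives
\begin{equation}\label{eq:Minv}
M^{-1}=\sum_{k\ge0}(-1)^k\eta_k\,(D/\nu)^{2k},\qquad\eta_0=1,\quad\eta_k=2\sum_{j\ge1}\frac{(-1)^{j-1}}{j^{2k}}\quad(k\ge1).
\end{equation}
Note that $1\le\eta_k\le2$ and $\eta_k\to2$.

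\subsection{The optimal order for lengths up to one}

\begin{lemma}\label{lem:deconv}
Let $h\le1$. Let $g$ be an even or odd polynomial of degree $m\ge1$, with positive leading coefficient and all zeros in $[-1,1]$. Put
$$G(y):=\iota^{-m}g(\iota y),\qquad F(y):=\int_0^\infty G(y+u/\nu)\,e^{-u}\de u.$$
Then $\|M^{-1}g\|\gtrsim(h+1/m)^{1/4}F(1)$. For $g=T_m(\cdot/r)$ the reverse estimate also holds.
\end{lemma}

\begin{proof}
The polynomial $G$ has nonnegative coefficients, and $F=\sum_{k\ge0}(D/\nu)^kG$. Write $F=\sum_jF_jy^j$. By \eqref{eq:Minv},
$$\iota^{-m}(M^{-1}g)(\iota y)=\sum_{k\ge0}\eta_k(D/\nu)^{2k}G(y).$$
Hence the coefficient of $x^j$ in $M^{-1}g$ has modulus between $F_j$ and $2F_j$ if $j\equiv m\pmod2$, and vanishes otherwise. For the remaining indices, the identity $F=G+F'/\nu$ gives
\begin{equation}\label{eq:parity}
F_j=(j+1)F_{j+1}/\nu\qquad(j\not\equiv m\ \mathrm{mod}\ 2).
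\end{equation}

The factors $y$ and $y^2+b^2$ of $G$, where $|b|\le1$, are log-concave on $[1,\infty)$. The tail integral of a log-concave function is log-concave \cite{Prekopa}. So $F(y)=\nu e^{\nu y}\int_y^\infty G(s)e^{-\nu s}\de s$ is log-concave on $[1,\infty)$.

Let $N=\min\{m,\nu\}$, and consider the probability distribution $F_j/F(1)$. Its mean $F'(1)/F(1)$ is at most $N$, because $\deg F=m$ and $F'=\nu(F-G)$. Its variance is $F'(1)/F(1)+(\log F)''(1)\le N$. By Chebyshev's inequality, the $O(\sqrt N)$ indices within $2\sqrt N$ of the mean carry mass at least $3/4$.

These indices satisfy $j+1\le\nu+2\sqrt\nu+1\le2\nu$, since $\nu\ge2\pi$. By \eqref{eq:parity}, $O(\sqrt N)$ indices $j\equiv m\pmod 2$ then carry mass at least $1/4$. The Cauchy--Schwarz inequality gives $F(1)\lesssim N^{1/4}\|M^{-1}g\|$. This is the first claim, as $1/N\asymp h+1/m$.

For $g=T_m(\cdot/r)$, Minkowski's inequality and Lemma \ref{lem:cheb} yield
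$$\|M^{-1}g\|\le2\|F\|\lesssim\int_0^\infty\Bigl(\frac{1+u/\nu}m\Bigr)^{1/4}G(1+u/\nu)e^{-u}\de u.$$
The probability density $G(1+u/\nu)e^{-u}/F(1)$ is a mixture of the densities $u^je^{-u}/j!$ with $j\le m$, so its mean is at most $m+1$. Jensen's inequality concludes the proof.
\end{proof}

\begin{theorem}\label{thm:equal}
For all $d\ge2$ and $0<h\le1$, with absolute constants,
$$K_d^=(h)\asymp\Phi_d(h):=\int_0^\infty\varphi\Bigl(\frac{2\pi+hu}{\pi(2-h)}\Bigr)^{d-1}e^{-u}\de u.$$
\end{theorem}

\begin{proof}
Observe that the argument of $\varphi$ is $(1+u/\nu)/r\ge1$.

For the lower bound, construct $q$ and $a$ from the symmetric set $E=\{\pm\xi_i/r\}\subset[-1,1]$, with $n=d-1$. Lemma \ref{lem:deconv} applies to $g=q(\cdot/r)$, and Lemma \ref{lem:key}(i) gives $F(1)\gtrsim e^{a/3}\Phi_d(h)$. Since $\|V_dM^{-1}g\|_2\le h\sqrt d$, we obtain
$$\|V_d^{-1}\|_2\gtrsim\frac{(h+1/d)^{1/4}}{h\sqrt d}\,e^{a/3}\,\Phi_d(h).$$
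For $\varepsilon\le1/4$, distinct alternation points in $[1-\varepsilon,1]$ are of the form $|\xi_i|/r$ with distinct $i$. The corresponding segments have an endpoint of modulus $|\xi_i|+1-r\ge1-\varepsilon$. Hence Lemma \ref{lem:norm} applies with $\ell=h$, and the product of the two estimates is $\gtrsim\Phi_d(h)$.

For the upper bound take the midpoints $rz_0,\ldots,rz_n$. The Lagrange polynomials are
\begin{equation}\label{eq:Lequal}
L_j=h^{-1}M^{-1}[\chi_j(\cdot/r)].
\end{equation}
We use Lemma \ref{lem:deconv}, \eqref{eq:Tn} and $\varphi\ge2$ on $[1,\infty)$. They give
$$\|M^{-1}T_k(\cdot/r)\|\lesssim\Bigl(h+\frac1{k+1}\Bigr)^{1/4}2^{k-n}\,\Phi_d(h)\qquad(0\le k\le n),$$
the case $k=0$ being immediate. The coefficients in \eqref{eq:cardinal} have modulus at most $2/n$, so
$$\|V_d^{-1}\|_F\lesssim\frac{(h+1/d)^{1/4}}{h\sqrt d}\,\Phi_d(h).$$
Finally, Lemma \ref{lem:row} and \eqref{eq:sum} give $\|V_d\|_F^2\lesssim h^2d\,(h+1/d)^{-1/2}$.
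\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $\lambda>0$. As $d\to\infty$, with constants depending on $\lambda$,
$$K_d^=(\lambda/d)\asymp\begin{cases}
(1+\sqrt2)^d&\text{if }\lambda<2\sqrt2\,\pi,\\
\sqrt d\,(1+\sqrt2)^d&\text{if }\lambda=2\sqrt2\,\pi,\\
\sqrt d\;\Gamma_\lambda^d&\text{if }\lambda>2\sqrt2\,\pi.
\end{cases}$$
Here $\Gamma_\lambda:=\varphi(y_\lambda)e^{-2\pi(y_\lambda-1)/\lambda}>1+\sqrt2$, with $y_\lambda:=\sqrt{(\lambda/2\pi)^2-1}$.
\end{corollary}

\begin{proof}
Substitute $y=(1+u/\nu)/r$ and use $\nu r=\nu-\pi$. This gives
$$\Phi_d(\lambda/d)=(\nu-\pi)\int_{1/r}^\infty\frac{e^{\pi y}}{\varphi(y)}\,e^{d\psi(y)}\de y,\qquad\psi(y):=\log\varphi(y)-\frac{2\pi}\lambda(y-1),$$
where $\nu=2\pi d/\lambda$ and $1/r=1+O(1/d)$. We have $\psi'(y)=(1+y^2)^{-1/2}-2\pi/\lambda$, and $\psi''<0$ on $[1,\infty)$. In the three cases, the maximum of $\psi$ on $[1,\infty)$ is attained at $1$ with $\psi'(1)<0$, at $1$ with $\psi'(1)=0$, and at $y_\lambda>1$, respectively. Laplace's method gives the claim.
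\end{proof}

\subsection{Exact asymptotics for a fixed length}

For fixed $h$ we can identify the constant. Let $v(\xi):=((Mx^k)(\xi))_{k\ge0}$. For $|\xi|\le r$ its entries are bounded by $2/(h(k+1))$, so $\int v(rx)v(rx)^\top\de\mu(x)$ is a bounded operator on square-summable sequences. Denote its norm by $\Omega_h$, and put
$$B_n:=\Bigl(\sum_{j\ge0,\ j\equiv n\ (\mathrm{mod}\ 2)}\frac{(2\pi/h)^{2j}}{(j!)^2}\Bigr)^{1/2}.$$
This number depends only on $h$ and on the parity of $n$.

\begin{theorem}\label{thm:factorial}
Fix $0<h<2$. As $d\to\infty$,
$$K_d^=(h)=(1+o(1))\,\sqrt{\Omega_h}\;B_{d-1}\;(d-1)!\,\Bigl(\frac{2h}{\pi(2-h)}\Bigr)^{d-1}.$$
\end{theorem}

\begin{proof}
Put $N_n:=n!\,(2/(\nu r))^n$, so that the claim reads $K_d^=(h)\sim\sqrt{\Omega_h}B_nN_n$. We extend $\|\cdot\|$ to power series, and let $C_{n,t}(x):=\cos(\nu(x-t)-n\pi/2)$. Then $\|C_{n,0}\|=B_n$. The first two coefficients show that $\|C_{n,t}\|\ge1$, because $\nu>1$.

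\emph{Step 1.} We claim that
\begin{equation}\label{eq:bernoulli}
\Bigl\|\frac{\nu^n}{2\,n!}M^{-1}g-C_{n,t}\Bigr\|\to0\qquad(n\to\infty),
\end{equation}
uniformly over monic $g$ of degree $n$ with zeros in $[-1,1]$, where $t$ is the mean of the zeros.

For $g=x^n$ this is the known asymptotics of the Bernoulli polynomials \cite{Dilcher}. Indeed, by \eqref{eq:Minv}, the polynomial $P_n:=\frac{\nu^n}{2\,n!}M^{-1}x^n$ has coefficients $(-1)^k(\eta_k/2)\nu^j/j!$ at the powers $j=n-2k\ge0$. Thus $\|P_n\|\le e^\nu$ and $\|P_n-C_{n,0}\|\to0$.

In general write $g=\sum_k(-1)^k\binom nke_kx^{n-k}$, where $e_k$ is the average of the products of $k$ zeros with distinct indices. Then $|e_k|\le1$. Comparing sampling with and without replacement gives $|e_k-t^k|\le k^2/n$. Now
$$\frac{\nu^n}{2\,n!}M^{-1}g=\sum_{k=0}^n\frac{(-\nu)^k}{k!}e_kP_{n-k},\qquad C_{n,t}=\sum_{k\ge0}\frac{(-\nu)^k}{k!}t^kC_{n-k,0},$$
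and \eqref{eq:bernoulli} follows by dominated convergence.

\emph{Step 2.} Suppose that the empirical measures of the points $\xi_i/r$ converge weakly to $\mu$. Then the entries of $V_d^\top V_d/(h^2d)$ converge to those of the operator defining $\Omega_h$. The $(j,k)$-th entry is bounded by $4/(h^2jk)$, so the convergence holds in norm. Therefore
\begin{equation}\label{eq:normlimit}
\|V_d\|_2\sim h\sqrt{d\,\Omega_h}.
\end{equation}

\emph{Step 3: the upper bound.} Take the midpoints $rz_j$. The leading coefficient of $\chi_j$ has modulus at most $2^{n-1}/n$, and its zeros have mean $-z_j/n$. By \eqref{eq:Lequal} and \eqref{eq:bernoulli}, $\|L_j\|\le(B_n+o(1))N_n/(hn)$ uniformly in $j$. Together with \eqref{eq:normlimit}, this gives
$$\kappa_2(V_d)\le\|V_d\|_2\|V_d^{-1}\|_F\le(1+o(1))\sqrt{\Omega_h}B_nN_n.$$

\emph{Step 4: the lower bound.} Take collections with $\kappa_2(V_d)\sim K_d^=(h)$, so that $\kappa_2(V_d)=O(N_n)$. Construct $q$, $W$ and $a$ from $E=\{\xi_i/r\}$. This set has exactly $n+1$ points, so all of them are alternation points. Test with $M^{-1}[q(\cdot/r)]$ in \eqref{eq:test}. By \eqref{eq:bernoulli},
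$$\kappa_2(V_d)\ge\frac{\|V_d\|_2}{h\sqrt d}\cdot\frac W{2^{n-1}}\cdot\bigl(\|C_{n,t}\|-o(1)\bigr)N_n,$$
where $t$ is the mean of the zeros of $q(\cdot/r)$.

The first two factors and $\|C_{n,t}\|$ are at least $1$. Hence $2^{-n}W$ is bounded, and by Lemma \ref{lem:key}(ii) so is $a$. The same lemma shows that the points $\xi_i/r$ are asymptotically arcsine distributed. So \eqref{eq:normlimit} holds, and $t\to0$ by interlacing. We conclude that $\kappa_2(V_d)\ge(1-o(1))\sqrt{\Omega_h}B_nN_n$.
\end{proof}

Thus equal lengths are a severe restriction. For fixed $h\le1$, lengths \emph{at least} $h$ allow the conditioning $d^{3/4}\gamma^d$, whereas lengths \emph{equal} to $h$ force factorial growth for every choice of the midpoints.

\section{Extension to the real line}\label{sec:line}

We now let the segments lie anywhere in $\R$. For even $m$ and any segment $s$, with $R_s:=\max_s|x|$, we have
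\begin{equation}\label{eq:even}
\int_sx^m\de x\ge\frac{|s|R_s^m}{2(m+1)}.
\end{equation}
Indeed, if $0\notin s$, the mean of $x^m$ over $s$ is at least its mean over $[0,R_s]$. Otherwise $s$ contains $[0,R_s]$ or $[-R_s,0]$, and $|s|\le2R_s$.

\subsection{Lengths bounded from below}

Letting the endpoints slightly exceed $\pm1$ reduces $\|V_d^{-1}\|_2$, and at first does not affect the order of $\|V_d\|_2$. The balance between the two produces an irrational exponent.

\begin{theorem}\label{thm:line}
Fix $0<\ell\le1$. Let $K_d^{\R}(\ell)$ be the infimum of $\kappa_2(V_d)$ over all unisolvent collections of real segments of length at least $\ell$. As $d\to\infty$, with constants depending on $\ell$,
$$K_d^{\R}(\ell)\asymp\frac{d^{3/4}}{(d^{3/2}\log d)^{1/\sqrt8}}\,(1+\sqrt2)^d.$$
\end{theorem}

\begin{proof}
Throughout, $d$ is large and constants may depend on $\ell$. For $0\le t\lesssim\log d$, Taylor's formula gives
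\begin{equation}\label{eq:taylor}
\varphi(e^{-t/d})^d\asymp\gamma^de^{-t/\sqrt2}.
\end{equation}

\emph{Upper bound.} Let $e^{2t}=d^{3/2}\log d$ and $\rho=e^{t/d}$. Consider the vertices $\rho z_j$ with $n=d$, and let $b$ be the smallest vertex with $b\ge1$. Then $b\le1+2\pi/d$. Take the segments $[-b,\xi]$ for the vertices $\xi\ge0$, and $[\xi,b]$ for the vertices $\xi<0$ other than $-b$. They have length at least $1$ and form a simple tree. By Lemma \ref{lem:tree} and \eqref{eq:taylor},
$$\|V_d^{-1}\|_F\lesssim d^{1/4}\gamma^de^{-t/\sqrt2}.$$

The $k$-th entry in the row of $\xi$ has modulus at most $(b^k+|\xi|^k)/k$. Moreover $b^d\lesssim1$, and $\sum_jz_j^{2k}\le\sum_je^{-k\sin^2(j\pi/d)}\lesssim d/\sqrt k$ for $k\le d$. Thus
$$\|V_d\|_F^2\lesssim d+d\sum_{k=1}^de^{2tk/d}k^{-5/2}.$$
The ranges $k\le d/t$, $d/t<k\le d/2$ and $k>d/2$ contribute $O(1)$, $O(e^t(d/t)^{-3/2})$ and $O(e^{2t}d^{-3/2}/t)$ to the sum. All three are bounded. Hence $\|V_d\|_F\lesssim\sqrt d$, which proves the upper bound.

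\emph{Lower bound, distant endpoints.} Let $R$ be the largest modulus of an endpoint, and suppose that $R\ge1+16\log d/d$. Let $m$ be the largest even integer below $d$, and let $p=T_m(\cdot/R)$. Using \eqref{eq:Tn} and \eqref{eq:even}, we find
$$\|V_dp\|_2\le2R\sqrt d,\qquad\|p\|\ge\frac{|p(\iota)|}{\sqrt d}\ge\frac{\varphi(1/R)^m}{2\sqrt d},\qquad\|V_d\|_2\ge\frac{\ell R^m}{2d}.$$
Now $R\varphi(1/R)=1+\sqrt{1+R^2}$ is at least $R$, and by convexity it is at least $\gamma(1+(R-1)/4)$. Therefore
$$\kappa_2(V_d)\ge\frac\ell{8d^2}\bigl(1+\sqrt{1+R^2}\bigr)^{d-3}\gtrsim d^2\gamma^d,$$
which is more than required.

\emph{Lower bound, remaining case.} Let $R<1+16\log d/d$ and $\sigma:=\|V_d\|_2$. Then $\ell\sqrt d\le\sigma\le2d^{17}$. Define $t\ge1$ and $\rho$ by
$$e^{2t}=t\sqrt d\,\sigma^2,\qquad\rho=e^{t/d},$$
so that $t\asymp\log d$. Let $E$ be the set of endpoints, and let $E'=\{\xi\in E:|\xi|>\rho\}$. For $\xi\in E'$ write $|\xi|=e^{u_\xi/d}$, with $t<u_\xi\le16\log d$.

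Since $R-1<\ell$, a segment with endpoint $\xi\in E'$ extends from $\xi$ towards the origin. It therefore contains the interval between $(1-1/d)\xi$ and $\xi$. For even $k\in[d-d/t,d-1]$, the integral of $x^k$ over this segment is $\gtrsim|\xi|^k/d\gtrsim e^{u_\xi}/d$, because $u_\xi/t\lesssim1$. We use the sum of these $\asymp d/t$ monomials in \eqref{eq:test}. As each segment has two endpoints, we get
$$\sigma^2\gtrsim\frac1{dt}\sum_{\xi\in E'}e^{2u_\xi},\qquad\text{that is,}\qquad\sum_{\xi\in E'}e^{2(u_\xi-t)}\lesssim\sqrt d.$$
Since $|\xi|/\rho-1\le2(u_\xi-t)/d$, it follows that $\sum_{\xi\in E'}\sqrt{|\xi|/\rho-1}\lesssim1$.

As in Theorem \ref{thm:lower}, $E$ has at least $d+1$ points. Construct $q$ from $E/\rho$ with $n=d$, and put $P=q(\cdot/\rho)$. Lemma \ref{lem:key}(i) with $y=1/\rho$ gives $|P(\iota)|\gtrsim\varphi(1/\rho)^d$. Also $\|V_dP'\|_2\le2\sqrt d$. By Lemma \ref{lem:real} and \eqref{eq:taylor},
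$$\kappa_2(V_d)\gtrsim\sigma\,d^{1/4}\gamma^de^{-t/\sqrt2}=\sigma^{1-1/\sqrt2}\,d^{1/4}\,(t\sqrt d)^{-1/\sqrt8}\,\gamma^d.$$
The claim follows from $\sigma\ge\ell\sqrt d$ and $t\lesssim\log d$.
\end{proof}

\subsection{Unrestricted lengths}

Very short segments act as rescaled nodes, so without a bound on the lengths the problem reduces to the one solved in \cite{Beck}. Let $\vartheta:=\exp(2\,\mathrm{Cat}/\pi)=1.79\ldots$, where $\mathrm{Cat}$ is Catalan's constant. Beckermann proved that the infimum of $\kappa_2$ over real positive definite Hankel matrices of order $m\ge3$ lies between $\vartheta^{2m-2}/(16m)$ and $\vartheta^{2m}/2$.

\begin{proposition}\label{prop:free}
For $d\ge3$, the infimum of $\kappa_2(V_d)$ over all unisolvent collections of real segments lies between $\vartheta^{d-2}/(7d^{3/2})$ and $\vartheta^d/\sqrt2$.
\end{proposition}

\begin{proof}
Let $m$ be the largest odd integer not exceeding $d$. Consider the positive definite Hankel matrix of order $m$ with entries $H_{j,k}=\sum_i|s_i|\int_{s_i}x^{j+k-2}\de x$. The Cauchy--Schwarz inequality gives $\|V_dp\|_2^2\le p^\top Hp$ for $p\in\mathscr P_{m-1}$, so $\|V_d^{-1}\|_2^2\ge\|H^{-1}\|_2$.

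By \eqref{eq:even}, $|s|\int_sx^{2m-2}\le2m(\int_sx^{m-1})^2$. Therefore
$$\|H\|_2\le\operatorname{Tr}H\le m\sum_i|s_i|\int_{s_i}(1+x^{2m-2})\de x\le3m^2\|V_d\|_2^2.$$
Thus $\kappa_2(V_d)^2\ge\kappa_2(H)/(3m^2)\ge\vartheta^{2m-2}/(48m^3)$, which gives the lower bound.

Conversely, by Gaussian quadrature every positive definite Hankel matrix $H$ of order $d$ has entries $\sum_{i=1}^dw_i\xi_i^{j+k-2}$, with $w_i>0$ and distinct real $\xi_i$. For $s_i=[\xi_i,\xi_i+\varepsilon\sqrt{w_i}]$ we have $\varepsilon^{-2}V_d^\top V_d\to H$ as $\varepsilon\to0$. Hence $\kappa_2(V_d)^2\to\kappa_2(H)$.
\end{proof}

\section*{Conclusions and further directions}

The lengths of the segments affect the conditioning of monomial histopolation in two ways. On $[-1,1]$, a lower bound $\ell\le1$ on the lengths leaves the base $1+\sqrt2$ unchanged and determines the power of $d$. A common length $\lambda/d$ changes the base once $\lambda>2\sqrt2\,\pi$, and a fixed common length makes the growth factorial. Since the upper bounds in Theorems \ref{thm:main}, \ref{thm:equal} and \ref{thm:line} were proved for $\kappa_F$, these three results also hold in the Frobenius norm.

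We have determined an exact asymptotic constant only in Theorem \ref{thm:factorial}, and Proposition \ref{prop:free} leaves a polynomial gap. Our constructions for $K_d(\ell,c)$ do not cover $1<\ell<2$, where the endpoints are confined to two disjoint intervals. It would also be interesting to describe the passage from Theorem \ref{thm:main} to Theorem \ref{thm:factorial} when the lengths are nearly, but not exactly, equal.

\end{document}
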